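# A Memory–Depth Barrier for Preconditioning Graph-Coupled Saddle-Point Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saddle-point systems coupled along a tree, with bounded degrees and coupling dimensions, can be solved with linear memory in logarithmically many parallel steps. We ask whether preconditioned iterative methods can retain this property in the presence of cycles. We consider solvers for the $n\times n$ Schur complement that store $M\ge n$ real numbers in a setup phase of unlimited cost. Their output is a polynomial of degree $T$ in these numbers, the right-hand side, and $\lceil\sqrt n\rceil$ freely chosen scalars. For a Krylov method, $T$ is essentially the number of iterations times the depth of the preconditioner.

We prove that on square grids, every such solver that reduces the energy error by a factor independent of the coefficients satisfies $M\log T\ge c\,n\log n$. The same holds for linear finite elements for planar diffusion with arbitrary anisotropy. Hence, for minor-closed classes of coupling graphs with bounded degrees and coupling dimensions, robust solvers with $M=\mathcal O(n)$ and $T=n^{o(1)}$ exist exactly when the treewidth is bounded. The hard instances for these results may be arbitrarily ill-conditioned. For a non-planar family with condition number $\mathcal O(n)$, we prove the same bound for solvers that reach accuracy $n^{-7}$ and choose among $2^{\mathcal O(n)}$ sparsity patterns.

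## 1 Introduction

Many problems in optimization and partial differential equations lead to saddle-point systems

$$
\begin{pmatrix}\mathcal B&\mathcal C^T\\ \mathcal C&-\mathcal D\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}h\\f\end{pmatrix},\qquad \mathcal S:=\mathcal C\mathcal B^{-1}\mathcal C^T+\mathcal D. \tag{1}
$$

Block preconditioners reduce their solution to approximate solves with $\mathcal B$ and with the Schur complement $\mathcal S$, see [3], and [4, 23] for chains of such systems.

Hansknecht, Heinzelreiter, Pearson and Potschka [12] study systems made up of subsystems on the vertices of a directed graph $\mathbb D=(\mathbb V,\mathbb A)$. A vertex $i$ carries unknowns $x_i\in\mathbb R^{n_i}$, and an arc $a_k=(i,j)$ carries coupling unknowns $y_k\in\mathbb R^{l_k}$. The matrices $\mathcal B=\operatorname{blkdiag}(B_i)$ and $\mathcal D=\operatorname{blkdiag}(D_k)$ are symmetric. Block row $k$ of $\mathcal C$ has non-zero blocks only in the columns $i$ and $j$. For trees, they develop direct methods and multi-level preconditioners for $\mathcal S$. They name parallelization and graphs with cycles as directions for future work.

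On a tree with small blocks, three properties can be had together: linear memory, few sequential steps, and convergence independent of the coefficients. On a planar graph, nested dissection [11, 19] provides the last two with $\mathcal O(n\log n)$ memory. This amount is optimal for Gaussian elimination on a grid [15], but that bound says nothing about preconditioners. Obtaining all three properties is a central aim of algebraic multigrid [26]. For symmetric diagonally dominant matrices it is possible on every graph [17]. For several larger classes, Kyng and Zhang [16] give reductions from general linear systems, which are conditional evidence of hardness. We know of no unconditional result that excludes the three properties for sparse positive definite matrices.

In this paper we prove such a result. It covers preconditioners with any coarsening strategy and any setup cost, together with Krylov acceleration. It shows that, among minor-closed classes, the tree structure of [12] is necessary up to the merging of boundedly many subsystems.

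The proofs count solutions of polynomial equations, following Strassen [25], Heintz and Sieveking [14], and Ben-Or [2]. The closest bound we know is that of Shoup and Smolensky [22], who show that linear circuits of depth $d$ for generic Vandermonde matrices have size $\Omega(n\log n/\log d)$. Two further steps are needed here. We must pass from a mere reduction of the error to exact algebraic information, and we must find $n^{\Omega(n)}$ solutions within a sparse, even planar, system of size $n$. The paths used for the second step are the digital line segments of [9]. Spectral bounds for related incidence matrices appear in [6, 8].

### 1.1 Notation and Definitions

We write $n=\sum_k l_k$ for the dimension of $\mathcal S$, $\kappa$ for the spectral condition number, and $\|y\|_{\mathcal S}=(y^T\mathcal Sy)^{1/2}$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

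A *linear circuit* is an acyclic directed graph with real edge weights in which every non-input node computes the weighted sum of its predecessors. Its *size* is the number of edges and its *depth* is the length of a longest path. Its *shape* is the circuit without the weights. For example, a V-cycle with bounded operator complexity, $\mathcal O(\log n)$ levels and a fixed number of block Jacobi smoothing steps has size $\mathcal O(n)$ and depth $\mathcal O(\log n)$, if the blocks and the coarsest problem have bounded size.

### 1.2 Assumptions

As in [12], we assume that $\mathcal B$ is invertible and $\mathcal S$ is positive definite. We study the system $\mathcal Sy=g$, which is (1) with $h=0$ and $f=-g$.

**Definition 1.1.** Let $M\ge n$, $T\ge2$ and $K=\lceil\sqrt n\rceil$. An *$(M,T)$-solver* is a finite set $\mathcal F$ of polynomial maps
$$\Phi:\mathbb R^M\times\mathbb R^K\times\mathbb R^n\to\mathbb R^n$$
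of total degree at most $T$. It *solves $\mathcal S$ to accuracy $\rho$* if there are $\Phi\in\mathcal F$ and $p\in\mathbb R^M$ such that for every $g$ there is $\tau\in\mathbb R^K$ with
$$\|\Phi(p,\tau,g)-\mathcal S^{-1}g\|_{\mathcal S}\le\rho\,\|\mathcal S^{-1}g\|_{\mathcal S}.$$
It is *robust* on a family of $n\times n$ matrices if, for some $\rho<1$, it solves all of them to accuracy $\rho$.

The choice of $\Phi$ represents the discrete decisions of the setup phase, such as coarse spaces and sparsity patterns. The vector $p$ holds all stored numbers, including the entries of $\mathcal S$. The vector $\tau$ holds scalars such as Krylov coefficients. The cost of finding $\Phi$, $p$ and $\tau$ is not counted.

If a preconditioner $P$ is a linear circuit of size $s$ and depth $d$, then the $j$-th Krylov iterate, $j\le K$, has the form $\sum_{i<j}\tau_i(P\mathcal S)^iPg$. It fits Definition 1.1 with
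$$M=s+\operatorname{nnz}(\mathcal S),\qquad T=j(d+1)+1. \tag{2}$$

### 1.3 Main Results

We consider two families for each $m\ge5$.

- **(G)** The Schur complements of all systems on the $m\times m$ grid graph with $l_k=1$, $n_i=2$, $\mathcal B=\mathbb I$ and $\mathcal D=\delta\mathbb I$, $\delta>0$.
- **(D)** The stiffness matrices of $-\nabla\cdot(a\nabla u)$ on the unit square with Dirichlet conditions. We use linear elements on the uniform triangulation of mesh width $1/m$, and $a$ is any elementwise constant positive definite tensor.

**Theorem 1.2.** *Every $(M,T)$-solver that is robust on (G) or on (D) satisfies*
$$M\log T\ge c\,n\log n.$$

The contraction factor in this theorem may approach one arbitrarily fast as $n$ grows. The theorem does not bound the condition numbers of the hard instances. Our second result does, at the price of a non-planar graph and of charging for the discrete decisions.

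**Theorem 1.3.** *For every power of two $r\ge4$ there is a family of systems on a fixed graph of maximum degree four, with $l_k=2$, $n_i\le4$, $n=2r(r+1)$ and $\kappa(\mathcal S)\le4n$, that has the following property. Every $(M,T)$-solver $\mathcal F$ that solves all its members to accuracy $n^{-7}$ satisfies*
$$M\log T+\log|\mathcal F|\ge c\,n\log n.$$

Section 2 recalls the known upper bounds. Sections 3 and 4 prove the two theorems, and Section 5 derives their consequences.

## 2 Direct Method

The following lemma restates standard facts about sparse elimination in terms of Definition 1.1. See [24] for recent work on elimination along tree decompositions.

**Lemma 2.1.** *Let the coupling graphs belong to a minor-closed class, and let the degrees and the dimensions $l_k$ be bounded. For each graph and each choice of the $l_k$, there is a solver of accuracy zero for all corresponding systems, with $T=\mathcal O(\log n)$ and*

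1. *$M=\mathcal O(n)$ if the class has bounded treewidth,*
2. *$M=\mathcal O(n\log n)$ if the class does not contain all graphs.*

*Proof.* Two unknowns are adjacent in the graph of $\mathcal S$ only if their arcs share a vertex. Tree decompositions and separators therefore transfer to this graph at the cost of a constant factor.

Take a rooted tree decomposition of height $H$. Eliminate each unknown in the highest bag containing it, level by level from the leaves. All pivot blocks are positive definite. Storing their inverses and the multipliers expresses $\mathcal S^{-1}$ as a product of $\mathcal O(H)$ matrices. A bag with $b$ unknowns, of which $b'$ are eliminated there, contributes $\mathcal O(bb')$ numbers.

In the first case, there is a decomposition with bounded bags and $H=\mathcal O(\log n)$ by [5]. In the second, the separator theorem of [1] and nested dissection [19] give $H=\mathcal O(\log n)$ and $\sum bb'=\mathcal O(n\log n)$. ∎

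## 3 Planar Coupling

We may assume that $m$ is large, since Theorem 1.2 otherwise follows from $M\ge n$ by decreasing $c$. Let $r=2^L$ be the largest power of two with $3r+2\le m$. Then $n=\Theta(r^2)$ and $K=\mathcal O(r)$.

### 3.1 A Transport Network

Define permutations $\pi_\ell$ of $\{1,\dots,2^\ell\}$ by $\pi_0(1)=1$ and
$$\pi_{\ell+1}(s)=2\pi_\ell(s),\qquad \pi_{\ell+1}(2^\ell+s)=2\pi_\ell(s)-1\qquad(1\le s\le2^\ell),$$
and put $\pi=\pi_L$. The *nodes* of the network are
$$\mathcal N=\{(s,j):0\le s\le r,\ 0\le j\le2r\}.$$
The $R=3r+1$ nodes with $s=0$ or $j=0$ are the *inflow nodes*. At all other nodes we impose
$$w(s,j)=\alpha_{s,j}\big(w(s-1,j)+\varepsilon^{\pi(s)}w(s-1,j-1)\big). \tag{3}$$
Here $\alpha\in\mathbb C^{r\times r}$, with the second index read modulo $r$. The number $\varepsilon>0$ will be fixed in Section 3.4.

Let $U(\alpha)\in\mathbb C^{\mathcal N\times R}$ map inflow values to the solution of (3). Its entries are polynomials in $\alpha$.

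**Lemma 3.1.** *For each of the families (G) and (D), we can identify $\mathcal N$ with a subset of the coordinates of $\mathbb R^n$ and find a positive definite matrix $E$ with the following property. For every $\alpha$ with positive entries, there are a positive semidefinite $\mathcal S_0$ and an invertible diagonal $\Lambda$ such that the family contains $\mathcal S_0+\eta E$ for all $\eta>0$, and*
$$\{y|_{\mathcal N}:y\in\ker\mathcal S_0\}=\operatorname{range}\big(\Lambda U(\alpha)\big).$$

*Proof.* Family (D) is treated in Appendix A. For (G), place node $(s,j)$ at the point $(s-j,j)$ and translate the picture into the grid. The positions of $(s+1,j)$ and $(s+1,j+1)$ are then grid neighbours of that of $(s,j)$. Call the edges leading to them outgoing, and identify $(s,j)$ with the unknown on the first.

The two columns of $\mathcal C$ belonging to a vertex can express any two linear relations among the unknowns on its edges. Let the first relation say that the two outgoing unknowns agree. Let the second be (3), written in terms of the incoming edges, and omit it at inflow nodes. Set all other columns to zero. The claim holds with $\mathcal S_0=\mathcal C\mathcal C^T$ and identity matrices $E$ and $\Lambda$. ∎

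### 3.2 Robust Solvers Determine the Kernel

We use two standard consequences of Bézout's inequality, see [7, Ch. 8], [13] and [14].

- **(B1)** The Zariski closure of the image of a polynomial map of degree at most $d$ in $q$ complex variables is irreducible. It has dimension at most $q$ and degree at most $d^q$.
- **(B2)** If $Y$ is an irreducible affine variety, then the common zero set in $Y$ of any number of polynomials of degree at most $d$ has at most $\deg(Y)\,d^{\dim Y}$ irreducible components.

**Lemma 3.2.** *Suppose an $(M,T)$-solver is robust on (G) or (D). Then all matrices $U(\alpha)$, $\alpha\in\mathbb C^{r\times r}$, lie in one irreducible variety $Y$ with*
$$\dim Y\le M',\qquad\deg Y\le(T+2)^{M'},\qquad M'=M+Cr^2.$$

*Proof.* Let $\mathcal I$ be the set of inflow nodes. For $\Phi\in\mathcal F$, let $Y_\Phi$ be the Zariski closure of the image of
$$(p,\tau_1,\dots,\tau_R,g_1,\dots,g_R,\Lambda',W)\ \longmapsto\ \Lambda'\,\big[\Phi(p,\tau_1,g_1)|_{\mathcal N},\dots,\Phi(p,\tau_R,g_R)|_{\mathcal N}\big]\,W .$$
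Here all variables are complex, the $g_i$ are supported on $\mathcal I$, $\Lambda'$ is diagonal, and $W$ is $R\times R$. The map has degree at most $T+2$ and has $M+RK+2R^2+|\mathcal N|$ variables. By (B1), $Y_\Phi$ satisfies the stated bounds.

Fix a positive $\alpha$ and put $\mathcal S=\mathcal S_0+\eta E$. Let $\Phi$ and $p$ be the solver's choices for $\mathcal S$. The space $\mathcal H=\mathcal S^{-1}\mathbb R^{\mathcal I}$ has dimension $R$. For $i=1,\dots,R$, proceed as follows. Choose $e_i\in\mathcal H$ with $\|e_i\|_{\mathcal S}=1$ that is $\mathcal S$-orthogonal to $y_1,\dots,y_{i-1}$. Put $g_i=\mathcal Se_i$, and let $y_i$ be the solver's output for $g_i$. From $\|y_i-e_i\|_{\mathcal S}\le\rho$ we obtain
$$\|y_i\|_{\mathcal S}\le2,\qquad g_i^Ty_i\ge1-\rho,\qquad g_i^Ty_j=0\quad(j<i). \tag{4}$$

Now let $\eta\to0$. The vectors $\tilde y_i=\sqrt\eta\,y_i$ satisfy $\|\tilde y_i\|_E\le2$ and $\tilde y_i^T\mathcal S_0\tilde y_i\le4\eta$. For $v\in\ker\mathcal S_0$, the vectors $\tilde g_i=g_i/\sqrt\eta$ satisfy
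$$|\tilde g_i^Tv|\le\|v\|_{\mathcal S}/\sqrt\eta=\|v\|_E .$$
They are supported on $\mathcal I$, and the kernel restricts onto $\mathbb R^{\mathcal I}$. Hence they are bounded as well.

Pass to a subsequence on which $\Phi$ is constant and the matrices $[\tilde y_i]$ and $[\tilde g_i]$ converge, to $X$ and $G$ say. The columns of $X$ lie in $\ker\mathcal S_0$, so $X|_{\mathcal N}=\Lambda U(\alpha)V$ for some $R\times R$ matrix $V$. By (4), $G^TX$ is triangular with diagonal entries at least $1-\rho$. Since $G$ is supported on $\mathcal I$, the block $X|_{\mathcal I}$ is invertible, and hence so is $V$. Therefore
$$U(\alpha)=\Lambda^{-1}X|_{\mathcal N}V^{-1}\in Y_\Phi .$$

The finitely many algebraic sets $U^{-1}(Y_\Phi)$ thus cover the positive orthant. One of them must be all of $\mathbb C^{r\times r}$. ∎

### 3.3 A Large Minor

For $0\le k,s\le2^\ell$, let
$$\nu_\ell(k,s)=\#\{s'\le s:\pi_\ell(s')\le k\},\qquad \nu=\nu_L .$$
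The sequence $s\mapsto j+\nu(k,s)$ describes a path through the network with $k$ diagonal steps. Let $A$ be the incidence matrix of these paths. Its rows are indexed by $(k,j)\in\{0,\dots,r\}\times\mathbb Z_r$ and its columns by $(s,j')\in\{1,\dots,r\}\times\mathbb Z_r$. An entry is one if $j'\equiv j+\nu(k,s)$, and zero otherwise.

We show that $A$ has a minor of size $r^{cr^2}$. For this we need a constant fraction of its singular values to be polynomially large. We obtain them from an indefinite quadratic form that grows by a fixed factor at each level of the recursion for $\pi_\ell$. Such forms are a standard tool in hyperbolic dynamics [18].

Let $h>0$ be small, and put $\vartheta=4h$ and $\lambda=2^{3/4}$. For a finitely supported $f:\mathbb Z\to\mathbb C$, define
$$f_1(k)=f(2k)+f(2k+1),\qquad f_2(k)=e^{-\mathrm i\vartheta k}f(2k)+e^{-\mathrm i\vartheta(k-1)}f(2k-1).$$
Put
$$\psi(t)=\operatorname{sgn}(t)|t|^{-1/4},\qquad\varphi_0(t)=\psi(t+1)-\psi(t-1),\qquad\langle t\rangle=1+|t| .$$
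The function $\varphi_0$ is even. It is at least $2$ for $|t|<1$ and negative for $|t|>1$. It satisfies
$$2\varphi_0(2t+1)+2\varphi_0(2t-1)=\lambda\varphi_0(t). \tag{5}$$
Let $\varphi$ be the function of period $\pi/h$ that equals $\varphi_0(t)+\sqrt h/\langle t\rangle$ for $|t|\le\pi/(2h)$. It is integrable over a period. With $\hat f(\xi)=\sum_kf(k)e^{-\mathrm ik\xi}$, define
$$Q(f)=\frac1{2\pi}\int_0^{2\pi}\varphi\Big(\frac{\xi}{2h}-1\Big)\,|\hat f(\xi)|^2\,\mathrm d\xi .$$

**Lemma 3.3.** *There is an absolute constant $h_0\in(0,1/10]$ such that $Q(f_1)+Q(f_2)\ge\lambda Q(f)$ for all $0<h\le h_0$ and all $f$.*

*Proof.* Write $\xi=2h(1+t)$, $a=h(1+t)$ and $b=h(1-t)$. Put $u=\hat f(\xi)$ and $v=-\mathrm i\hat f(\xi+\pi)$. Separating even and odd indices gives $|\hat f_1(2\xi)|=|x|$ and $|\hat f_2(2\xi-\vartheta)|=|y|$, where
$$x=u\cos a+v\sin a,\qquad y=u\cos b+v\sin b .$$
It follows that $Q(f_1)+Q(f_2)-\lambda Q(f)=\frac h\pi\int_{|t|\le\pi/(4h)}\mathcal E\,\mathrm dt$, with
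$$\mathcal E=2\varphi(2t+1)|x|^2+2\varphi(2t-1)|y|^2-\lambda\varphi(t)|u|^2-\lambda\varphi\big(t+\tfrac{\pi}{2h}\big)|v|^2 .$$
We show that $\mathcal E\ge0$ for all $u,v\in\mathbb C$ and $t\notin\{0,\pm1\}$. Put $z=ht$. We first fix a small $z_0\le1/10$, and then take $h\le z_0$ sufficiently small. As $h\to0$,
$$h^{-5/4}\varphi(z/h)\to-\tfrac12\operatorname{dist}(z,\pi\mathbb Z)^{-5/4}, \tag{6}$$
uniformly on sets at positive distance from $\pi\mathbb Z$.

*Case 1: $z_0\le|z|\le\pi/4$.* By (6), the form $h^{-5/4}\mathcal E$ converges uniformly to
$$\frac\lambda2\Big[|z|^{-5/4}\sin^2z\;|u|^2+\Big(\big(\tfrac\pi2-|z|\big)^{-5/4}-|z|^{-5/4}\sin^2z\Big)|v|^2\Big].$$
The weighted arithmetic–geometric mean inequality gives $|z|^{3/8}(\frac\pi2-|z|)^{5/8}\le5\pi/16<1$. Hence the limit is uniformly positive definite, and $\mathcal E\ge0$ for small $h$.

*Case 2: $|z|\le z_0$.* By (6), the last term of $\mathcal E$ is at least $\frac13h^{5/4}|v|^2$ for small $h$. In the other three terms, the arguments of $\varphi$ lie in the basic period. We write their sum as $\mathcal E_0+\sqrt h\,\mathcal E_1$, according to the two summands of $\varphi$.

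Let $A_\pm=\varphi_0(2t\pm1)$. By (5),
$$\mathcal E_0=2\sigma_1\big(|v|^2-|u|^2\big)+2\sigma_2\operatorname{Re}(u\bar v),$$
where
$$\sigma_1=A_+\sin^2a+A_-\sin^2b,\qquad\sigma_2=A_+\sin2a+A_-\sin2b .$$
We claim that, with $C$ independent of $z_0$ and $h$,
$$|\sigma_1|\le Ch^2\langle t\rangle^{3/4},\qquad|\sigma_2|\le Ch\langle t\rangle^{-5/4}. \tag{7}$$

For $|t|\le2$, use the identity
$$A_+G(a)+A_-G(b)=\psi(2t+2)G(a)+\psi(2-2t)G(b)-\psi(2t)\big(G(a)-G(b)\big)$$
with $G=\sin^2$ and $G=\sin(2\,\cdot)$. These functions vanish at zero and have Lipschitz constants $6h$ and $2$ on $[-3h,3h]$. Each singularity of $\psi$ is therefore cancelled by the factor multiplying it, and (7) follows.

For $|t|\ge2$, we have $|A_\pm|\le C|t|^{-5/4}$, $|A_+-A_-|\le C|t|^{-9/4}$ and $|a|,|b|\le2h|t|$. This gives the bound on $\sigma_1$. The bound on $\sigma_2$ follows from
$$\sigma_2=(A_+-A_-)\sin2a+A_-(\sin2a+\sin2b),\qquad|\sin2a+\sin2b|\le4h .$$

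Moreover, $\sigma_1\le0$ for $|t|>1$, and $h\langle t\rangle\le2z_0$. Thus (7) yields
$$\mathcal E_0\ge-Ch^2\mathbf 1_{|t|\le1}|u|^2-Cz_0^{3/4}h^{5/4}|v|^2-Ch\langle t\rangle^{-1}|u||v| .$$
Next, $\langle2t\pm1\rangle\le2\langle t\rangle$ and $\cos^2a+\cos^2b\ge1.9>\lambda+\frac15$. Therefore
$$\mathcal E_1\ge\frac{|x|^2+|y|^2-\lambda|u|^2}{\langle t\rangle}\ge\frac{\frac15|u|^2-4h|u||v|}{\langle t\rangle}.$$
Choose $z_0$ with $Cz_0^{3/4}\le1/12$. For small $h$, the three estimates add up to
$$\mathcal E\ge\frac{h^{1/2}}{6\langle t\rangle}|u|^2+\frac{h^{5/4}}4|v|^2-\frac{Ch}{\langle t\rangle}|u||v| .$$
This is non-negative as soon as $C^2h^2\le h^{7/4}/6$. ∎

**Lemma 3.4.** *The matrix $A$ has a non-singular square submatrix $A'$ with $\log|\det A'|\ge cr^2\log r-Cr^2$.*

*Proof.* We may assume that $r$ is large. The discrete Fourier transform in $j$ shows that $A$ is unitarily equivalent to the direct sum of the matrices
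$$F_\vartheta=\big(e^{\mathrm i\vartheta\nu(k,s)}\big)_{0\le k\le r,\ 1\le s\le r},\qquad\vartheta\in\tfrac{2\pi}r\{0,\dots,r-1\}.$$
At least $cr$ of these angles have $h=\vartheta/4\in[h_0/2,h_0]$. Fix one of them. All constants below are uniform on this interval.

For $f$ supported on $\{0,\dots,2^\ell\}$, put
$$(\mathcal L_\ell f)(s)=\sum_kf(k)e^{-\mathrm i\vartheta\nu_\ell(k,s)},\qquad0\le s\le2^\ell .$$
The definition of $\pi_\ell$ gives, for $0\le s\le2^\ell$,
$$\nu_{\ell+1}(k,s)=\nu_\ell(\lfloor k/2\rfloor,s),\qquad\nu_{\ell+1}(k,2^\ell+s)=\lfloor k/2\rfloor+\nu_\ell(\lceil k/2\rceil,s).$$
Consequently,
$$(\mathcal L_{\ell+1}f)(s)=(\mathcal L_\ell f_1)(s),\qquad(\mathcal L_{\ell+1}f)(2^\ell+s)=(\mathcal L_\ell f_2)(s).$$

The map $\mathcal L_0$ sends $f$ to $(f(0)+f(1),\,f(0)+e^{-\mathrm i\vartheta}f(1))$ and has a bounded inverse. Since $\varphi$ is integrable, this proves the case $\ell=0$ of
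$$\lambda^\ell Q(f)\le C\sum_{s=1}^{2^\ell}\Big(|(\mathcal L_\ell f)(s-1)|^2+|(\mathcal L_\ell f)(s)|^2\Big).$$
By Lemma 3.3 and induction, this holds for all $\ell$ with the same $C$. Taking $\ell=L$, we find
$$r^{3/4}Q(f)\le C\|F_\vartheta^*f\|^2\qquad\text{whenever }\textstyle\sum_kf(k)=0. \tag{8}$$

It remains to find a large subspace on which $Q$ is positive. Consider the orthonormal vectors
$$\big((r+1)^{-1/2}e^{\mathrm ik\xi_0}\big)_{0\le k\le r},\qquad\xi_0\in\tfrac{2\pi}{r+1}\mathbb Z\cap[h,3h].$$
There are at least $cr$ of them. Since $\varphi\ge2$ on $(-1,1)$, we have $Q(f)\ge2\|f\|^2-Q'(f)$, where
$$Q'(f)=\frac1{2\pi}\int_{4h}^{2\pi}\Big(2+\Big|\varphi\Big(\frac\xi{2h}-1\Big)\Big|\Big)|\hat f(\xi)|^2\,\mathrm d\xi .$$
Each of our vectors satisfies $|\hat f(\xi)|^2\le C/r$ on $[4h,2\pi]$. The semidefinite form $Q'$ therefore has trace at most $C$ on their span. It follows that $Q(f)\ge\|f\|^2$ on a subspace of dimension at least $cr-C$.

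By (8), $F_\vartheta$ has at least $cr$ singular values that are at least $cr^{3/8}$. So $A$ has $q\ge cr^2$ such singular values. By the Cauchy–Binet formula, the squares of the $q\times q$ minors of $A$ sum to at least $(cr^{3/8})^{2q}$. There are at most $2^{3r^2}$ such minors, and the largest one has the required size. ∎

### 3.4 Complexity

*Proof of Theorem 1.2.* For $1\le j\le r$ and $0\le k\le r$, let $Z_{k,j}(\alpha)$ be the entry of $U(\alpha)$ in row $(r,j+k)$ and column $(0,j)$. Expanding (3) gives
$$Z_{k,j}(\alpha)=\sum_{J\subseteq\{1,\dots,r\},\ |J|=k}\varepsilon^{\sum_{s\in J}\pi(s)}\prod_{s=1}^r\alpha_{s,\;j+|J\cap\{1,\dots,s\}|}.$$
The exponent of $\varepsilon$ is smallest exactly for $J=\{s:\pi(s)\le k\}$. Hence $\varepsilon^{-k(k+1)/2}Z_{k,j}$ is a polynomial in $(\varepsilon,\alpha)$. At $\varepsilon=0$ it is the monomial whose exponent vector is row $(k,j)$ of $A$.

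Take $A'$ from Lemma 3.4 and consider the equations
$$\varepsilon^{-k(k+1)/2}Z_{k,j}(\alpha)=1\ \text{ for the rows of }A',\qquad\alpha_{s,j}=1\ \text{ outside the columns of }A'. \tag{9}$$
At $\varepsilon=0$ they form a square binomial system. By the Smith normal form, it has $|\det A'|$ solutions with non-zero complex entries, and its Jacobian is non-singular at each of them. By the implicit function theorem, (9) has at least $|\det A'|$ isolated solutions for some $\varepsilon>0$. Fix this $\varepsilon$.

Now regard the entries of $U$ as additional unknowns. Impose (3) on each column of $U$, require the inflow block to be the identity, and impose (9). These equations have degree at most two in $(\alpha,U)$, and they force $U=U(\alpha)$. Their solution set has at least $|\det A'|$ isolated points. By Lemma 3.2, it lies in $\mathbb C^{r\times r}\times Y$. Thus (B2) gives
$$|\det A'|\le(T+2)^{M'}\,2^{M'+r^2}.$$
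Taking logarithms,
$$(M+Cr^2)\log(2T+4)\ge cr^2\log r-Cr^2 .$$
The theorem follows from $n=\Theta(r^2)$, $M\ge n$ and $T\ge2$. ∎

## 4 Well-Conditioned Systems

We now prove Theorem 1.3, and may again assume that $r=2^L$ is large. The systems arise from time stepping with sparse unitary propagators.

### 4.1 A Unitary Network

Index $\mathbb C^r$ by strings of $L$ bits. Define a unitary matrix $H$ by
$$(Hw)_{\sigma b}=\big(w_{0\sigma}+(-1)^bw_{1\sigma}\big)/\sqrt2,\qquad\sigma\in\{0,1\}^{L-1},\ b\in\{0,1\}.$$
For phases $\phi\in(\mathbb R/2\pi\mathbb Z)^{r\times r}$, put $\alpha_{s,j}=e^{\mathrm i\phi_{s,j}}$ and $H_s=\operatorname{diag}(\alpha_{s,\cdot})H$. Define $\mathcal A$ on $(\mathbb C^r)^{r+1}$ by
$$(\mathcal Aw)_0=w_0,\qquad(\mathcal Aw)_s=w_s-H_sw_{s-1}\quad(1\le s\le r).$$
Let $\mathcal S$ be the real form of $\mathcal A^*\mathcal A$. We have $\|\mathcal A\|\le2$ and $\|\mathcal A^{-1}\|\le r+1$, so $\kappa(\mathcal S)\le4n$.

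To realize $\mathcal S$ in the form (1), take one arc for each complex unknown and one vertex for each pair $(s,\sigma)$, $s\ge1$. This vertex has two incoming and two outgoing arcs, and it holds the two corresponding rows of $\mathcal A$. Each arc at time $0$ starts in a vertex of degree one that holds its row of $\mathcal A$. Each arc at time $r$ ends in a vertex of degree one with zero coupling. With $\mathcal B=\mathbb I$ and $\mathcal D=0$, the Schur complement is $\mathcal S$.

Put $U_s=H_s\cdots H_1$. The following lemma replaces Lemma 3.4.

**Lemma 4.1.** *Let $q=\lceil r^2/40\rceil$. We can fix all but $q$ of the phases, and select $q$ of the $2r^2$ real coordinates of $U_r$, so that the resulting map $F:(\mathbb R/2\pi\mathbb Z)^q\to\mathbb R^q$ has the following property. For some $v\in\mathbb R^q$, at least $r^{q/2}C^{-r^2}$ solutions of $F=v$ lie in pairwise different connected components of*
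$$\Omega=\{\phi:\|F(\phi)-v\|<r^{-10}/8\}.$$

*Proof.* Let $J$ be the real Jacobian of $\phi\mapsto U_r$, and put $\Gamma=J^TJ$. We have $\partial U_r/\partial\phi_{s,j}=\mathrm iU_rU_s^*e_je_j^TU_s$. Hence
$$\Gamma_{(s,j),(s',j')}=\big|(U_sU_{s'}^*)_{jj'}\big|^2,\qquad\operatorname{tr}\Gamma=r^2 .$$

Choose the phases independently and uniformly, and let $d=s-s'\ge0$. If $d\le L$, each column of $U_sU_{s'}^*=H_s\cdots H_{s'+1}$ has exactly $2^d$ non-zero entries, all of modulus $2^{-d/2}$. Their fourth powers sum to $2^{-d}$. If $d>L$, the product of the $L$ leftmost factors has entries of modulus $r^{-1/2}$. Averaging over the phases at time $s-L$ then bounds the fourth moment of each entry by $2/r^2$.

Summing over all pairs gives $\mathbb E\|\Gamma\|_F^2\le5r^2$. So $\|\Gamma\|_F^2\le10r^2$ with probability at least $1/2$. The eigenvalues of $\Gamma$ that are at least $1/2$ sum to at least $r^2/2$. On this event there are at least $q$ of them, by the Cauchy–Schwarz inequality.

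We use a standard selection argument. Let $Z$ be a $q\times q'$ matrix of rank $q$, and let $Z'$ be a $q\times q$ submatrix with largest absolute determinant. The Cauchy–Binet formula and Cramer's rule give
$$|\det Z'|\ge2^{-q'/2}\prod_i\sigma_i(Z),\qquad\sigma_{\min}(Z')\ge\sigma_{\min}(Z)/\sqrt{qq'} .$$
Apply this first to the projection of $J$ onto its $q$ leading left singular vectors. Then apply it to the transpose of the selected columns of $J$. We obtain a $q\times q$ submatrix $J'$ of $J$ with
$$|\det J'|\ge2^{-2r^2},\qquad\sigma_{\min}(J')\ge r^{-4}/2. \tag{10}$$

There are at most $2^{3r^2}$ choices of rows and columns. One choice therefore satisfies (10) with probability at least $2^{-3r^2-1}$. By Fubini's theorem, we can fix the unselected phases so that (10) holds on a set $\mathcal G$ of at least this relative measure in the $q$-torus. This defines $F$.

Since $\|U_r\|_F=\sqrt r$, the image of $F$ lies in a ball of volume at most $(2\pi er/q)^{q/2}\le(C/r)^{q/2}$. The area formula states that
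$$\int_{\mathcal G}|\det F'|=\int\#\big(\mathcal G\cap F^{-1}(v)\big)\,\mathrm dv .$$
So some $v$ has at least $r^{q/2}C^{-r^2}$ preimages in $\mathcal G$.

All second partial derivatives of $U_r$ have Frobenius norm at most one. At such a preimage $\phi$, (10) therefore gives
$$\|F(\phi+\xi)-v\|\ge\frac{\|\xi\|}{2r^4}-\frac{r^2\|\xi\|^2}2\ge\frac{\|\xi\|}{4r^4}\qquad\text{for }\|\xi\|\le\frac1{2r^6}.$$
This ball contains no other preimage, and its boundary does not meet $\Omega$. ∎

### 4.2 Complexity

We use Milnor's bound [20]: a real algebraic set defined by polynomials of degree at most $d$ in $k$ variables has at most $d(2d-1)^{k-1}$ connected components.

*Proof of Theorem 1.3.* Let $G$ be the matrix whose columns $g_1,\dots,g_r$ are the unit vectors at time $0$. Then $\mathcal A^*G=G$, so the solutions for these right-hand sides are the columns of $\mathcal A^{-1}G$. They have energy norm one, and the last block of $\mathcal A^{-1}G$ is $U_r$.

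Put $\delta=(r+1)\sqrt r\,n^{-7}$. For $\Phi\in\mathcal F$, let $X$ be the complex matrix with columns $\Phi(p,\tau_j,g_j)$. Let $\Pi X$ be the coordinates of its last block that were selected in Lemma 4.1. Define $\mathcal Z_\Phi$ as the set of all $(\alpha,p,\tau_1,\dots,\tau_r)$ such that the $q$ free entries of $\alpha$ have modulus one, the others have their fixed values, and
$$\|\mathcal A(\alpha)X-G\|_F^2\le\delta^2,\qquad\|\Pi X-v\|^2\le\delta^2 .$$
Introduce two squared slack variables to turn the inequalities into equations. Milnor's bound then shows that $\mathcal Z_\Phi$ has at most $(4T+4)^{M+Cr^2}$ connected components.

Every point of $\mathcal Z_\Phi$ satisfies
$$\|F(\phi)-v\|\le(r+2)\delta<r^{-10}/8,$$
because $\|\mathcal A^{-1}\|\le r+1$. Each component of $\mathcal Z_\Phi$ therefore projects into a single component of $\Omega$.

Conversely, let $F(\phi)=v$. The solver supplies $\Phi$, $p$ and $\tau_1,\dots,\tau_r$ with $\|\mathcal AX-G\|_F\le\sqrt r\,n^{-7}$. It follows that $\|\Pi X-v\|\le\delta$, so $\phi$ lifts to a point of $\mathcal Z_\Phi$. Lemma 4.1 now gives
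$$r^{q/2}C^{-r^2}\le|\mathcal F|\,(4T+4)^{M+Cr^2}.$$
Taking logarithms and using $M\ge n$ proves the theorem. ∎

## 5 Consequences for Preconditioners

**Corollary 5.1.** *For every $a>0$ there is $\gamma>0$ such that the following holds for all large $n$. Call a preconditioner admissible if it is a linear circuit of size at most $an$ and depth at most $n^\gamma$.*

1. *For every $\rho<1$, each of the families (G) and (D) contains a matrix $\mathcal S$ with the following property. For every admissible $P$ there is a right-hand side for which no Krylov method, started at zero, reaches relative energy error $\rho$ within $n^\gamma$ iterations. Moreover, the smallest value of $\kappa(P\mathcal S)$ over positive definite admissible $P$ is unbounded on each family.*
2. *Fix in advance any set of at most $2^{an}$ shapes. The family of Theorem 1.3 contains a matrix $\mathcal S$ on which every admissible $P$ with one of these shapes needs more than $n^\gamma$ iterations to reach accuracy $n^{-7}$, for some right-hand side. If $P$ is positive definite, then $\kappa(P\mathcal S)\ge n^\gamma$.*

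*Proof.* There are finitely many admissible shapes. If an assertion about iterations failed, (2) would give a solver with $M\le(a+C)n$ and $T\le3n^{2\gamma}$. In the second case it would also have $|\mathcal F|\le2^{an}$. For small $\gamma$ this contradicts Theorem 1.2 or Theorem 1.3. The assertions about $\kappa$ follow from the error bound $(\kappa-1)/(\kappa+1)$ for one conjugate gradient step and from the iteration bound $\mathcal O(\sqrt\kappa\log n)$, respectively. ∎

**Corollary 5.2.** *Fix a minor-closed class of graphs, a degree bound $\Delta\ge4$, and a bound on the dimensions $l_k$. Robust solvers with $M=\mathcal O(n)$ and $T=n^{o(1)}$ exist for all the corresponding graphs and dimensions if and only if the class has bounded treewidth.*

*If the treewidth is unbounded, robust solvers of polylogarithmic degree need memory $\Omega(n\log n/\log\log n)$ in the worst case. If, in addition, the class does not contain all graphs, nested dissection attains this bound up to a factor $\mathcal O(\log\log n)$.*

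*Proof.* A minor-closed class of unbounded treewidth contains every grid [21]. Apply Theorem 1.2 and Lemma 2.1. ∎

A graph of bounded degree and treewidth becomes a forest after its vertices are merged in groups of bounded size [10]. The positive case of Corollary 5.2 is thus the tree-coupled setting of [12].

## 6 Conclusion

In the model of Definition 1.1, linear memory, subpolynomial depth and robustness cannot be achieved together on grids, although they can on trees. The same obstruction applies to scalar diffusion with arbitrary anisotropy. It persists for non-planar systems with condition number $\mathcal O(n)$, at accuracy $n^{-7}$, when the setup phase chooses among $2^{\mathcal O(n)}$ patterns.

These are worst-case results, and the constants obtained are small. They do not exclude linear-memory methods of polynomial depth, such as sequential sweeps or W-cycles. On grids they also do not exclude convergence bounds that deteriorate slowly with the anisotropy or the condition number. It remains open whether one theorem can combine planar coupling, polynomial conditioning and unrestricted sparsity patterns, and whether the factor $\log\log n$ in Corollary 5.2 can be removed.

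## Appendix A: Anisotropic Diffusion

We prove Lemma 3.1 for family (D). Rescale the mesh to unit width, which leaves the stiffness matrix unchanged. After a reflection if necessary, the diagonals have direction $(1,1)$. Identify $\mathcal N$ with a rectangle of interior mesh points, and let $E$ be the stiffness matrix for $a=\mathbb I$.

Fix a positive $\alpha$. Let $w_*>0$ be the solution of (3) with all inflow values equal to one, and put $\Lambda=\operatorname{diag}(1/w_*)$. Then $w$ solves (3) if and only if $u=\Lambda w$ satisfies
$$u(s,j)=(1-\beta_{s,j})\,u(s-1,j)+\beta_{s,j}\,u(s-1,j-1) \tag{11}$$
at all non-inflow nodes, where
$$\beta_{s,j}=\alpha_{s,j}\,\varepsilon^{\pi(s)}\,w_*(s-1,j-1)/w_*(s,j).$$

On the triangle with vertices $(s-1,j-1)$, $(s-1,j)$ and $(s,j)$, the linear interpolant of $u$ has gradient
$$\nabla u=\big(u(s,j)-u(s-1,j),\ u(s-1,j)-u(s-1,j-1)\big)^T .$$
Hence (11) says that $b^T\nabla u=0$ on this triangle, with $b=(1,\beta_{s,j})^T$.

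Let $a_0=bb^T$ on these triangles and $a_0=0$ on all others. Let $\mathcal S_0$ be the stiffness matrix of $a_0$. Its kernel consists exactly of the mesh functions that satisfy (11). Finally, $\mathcal S_0+\eta E$ is the stiffness matrix of the positive definite tensor $a_0+\eta\mathbb I$, so it belongs to (D). ∎
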